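\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\ga{{\mathcal{G}}}
\def\outcome{{\mathcal{C}}}
\def\TT{{\mathcal{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Trading Friends against Strangers: Converses to the Existence Theorems for Modified Fractional Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{modified fractional hedonic game} on an unweighted undirected graph, the utility of an agent is the number of her neighbors in her coalition, divided by the number $m$ of its other members. Monaco, Moscardelli and Velaj proved that these games always have a strong Nash stable outcome. If one divides by $m+1$ instead, even the core can be empty.

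We show that the positive result is an isolated one. If the divisor is a positive, strictly increasing and unbounded function $g(m)$, then strong Nash stable outcomes exist on every graph if and only if $g(m)$ is proportional to $m$. If $g$ is also concave, with $g(0)=0$, the same holds for the core, and for every other such $g$ both existence problems are NP-hard.

These results rest on a simulation theorem for general utilities that depend on the numbers of neighbors (friends) and non-neighbors (strangers) in a coalition. Suppose that the utility is monotone, that enough strangers outweigh any given number of friends and vice versa, and that larger cliques are eventually strictly better. Then every hedonic game with strict preferences can be turned into an unweighted undirected graph, on which all agents have this same utility, that has a strong Nash stable outcome if the original core is non-empty and has an empty core otherwise. No assumption is made on the rate at which friends are traded against strangers.
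\end{abstract}

\section{Introduction}

Hedonic games \cite{DG80} describe the formation of groups by agents who care only about the group they belong to. They need not have stable outcomes, and much of their theory is a search for natural preferences under which stability is guaranteed.

The simplest setting for this search is a social network. Agents are the nodes of an undirected graph, adjacent agents are \emph{friends}, and the others are \emph{strangers}. Everybody evaluates a coalition by the same function $u(f,e)$ of the number $f$ of friends and the number $e$ of strangers that she finds in it. The core is known to be non-empty when one of the two numbers has lexicographic priority over the other \cite{DBHS06}. Such agents never weigh friends against strangers.

\emph{Modified fractional hedonic games} (MFHGs), in which $u(f,e)=f/(f+e)$, do involve a trade-off. Nevertheless, Monaco, Moscardelli and Velaj \cite{MMV18} proved that every graph has a \emph{strong Nash stable} outcome: no set of agents can all gain by moving, even if they may enter existing coalitions without permission. A main theme of their paper is the contrast with fractional hedonic games, in which $u(f,e)=f/(f+e+1)$ and the core can be empty \cite{ABBHOP19}.

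This contrast raises the question of which behavior is the typical one. One could hope that MFHGs belong to a wider family of stable models, and that some of its members reward the formation of large communities, which MFHGs do not. We show that, among utilities with a trade-off in the sense of Section~\ref{sec:prelim}, there is no such model in which larger cliques are eventually strictly better. If moreover any coalition with a friend is better than solitude, strong Nash stability is guaranteed exactly when a pair of friends is as good as any clique.

\subsection{Related Work}

The core of hedonic games was studied by Banerjee et al.\ \cite{BKS01} and by Bogomolnaia and Jackson \cite{BJ02}, and strong Nash stability by Karakaya \cite{K11}. Dimitrov et al.\ \cite{DBHS06} prove that the core is non-empty under the two lexicographic preferences, called appreciation of friends and aversion to enemies.

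MFHGs are due to Olsen \cite{O12}. Besides the result above, Monaco et al.\ \cite{MMV18} show that their core is non-empty on all weighted undirected graphs. Demeulemeester and Peters \cite{DP24} consider arbitrary normalizations by the coalition size, under the name of $\alpha$-hedonic games. They give a sufficient condition for a non-empty core, which MFHGs meet with equality.

For fractional hedonic games on unweighted undirected graphs, Bil\`o et al.\ \cite{BFFMM15} show that outcomes resilient to deviations of two agents may not exist. Aziz et al.\ \cite{ABBHOP19} give a graph with $40$ nodes and an empty core, and prove that deciding non-emptiness is $\Sigma_2^p$-complete. For that particular utility this is a stronger complexity bound than ours. The private cliques by which we provide outside options are in the spirit of the subsidies in their reduction. For symmetric additively separable games with general weights, hardness is proved in \cite{ABS10,P17}.

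The closest general result is by Peters and Elkind \cite{PE15}, who derive NP-hardness for many classes of games at once from simple axioms. Their axioms require that agents be able to rank their partners freely, which is impossible on an unweighted graph. They suggest that limiting the number of preference intensities might lead to tractability. Our hardness results hold with only two intensities and mutual friendship.

Games described by lists of acceptable coalitions were introduced by Ballester \cite{B04}. Deciding whether their core is non-empty is hard even for very short lists \cite{DW13}.

\subsection{Our Results}

We work with \emph{regular} utilities, which are monotone and in which neither friends nor strangers have absolute priority. The exact definition is in Section~\ref{sec:prelim} and is purely ordinal.

We first consider strong Nash stable outcomes. Let $u$ be regular, and assume that any coalition containing a friend is better than being alone. Then every graph has a strong Nash stable outcome if and only if $u(f,0)=u(1,0)$ for all $f\geq1$ (Theorem~\ref{thm:sn}). As a consequence, among the utilities $f/g(f+e)$ with $g$ positive, strictly increasing and unbounded, only that of MFHGs has this property, up to scaling (Corollary~\ref{cor:size}).

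We then turn to the core and prove the main theorem, on which the previous characterization depends. If $u$ is regular and $u(f,0)$ is eventually strictly increasing, then games with utility $u$ on unweighted undirected graphs simulate all hedonic games with strict preferences (Theorem~\ref{thm:main}). For each such $u$ the core can be empty. On graphs of suitably bounded degree, deciding the existence of a core stable outcome is NP-complete, and deciding that of a strong Nash stable outcome is NP-hard (Corollary~\ref{cor:hard}). This applies, for example, to
\[
\frac{f}{f+e+\theta}\ \ (\theta>0),\qquad
\frac{f}{(f+e)^{\gamma}}\ \ (0<\gamma<1),\qquad
\frac{f}{\log(f+e+1)},\qquad
f-\lambda e\ \ (\lambda>0).
\]
For concave, strictly increasing, unbounded divisors it gives a complete dichotomy (Corollary~\ref{cor:concave}).

Finally, for graphs with weights of arbitrary sign, a short argument shows that the sufficient condition of \cite{DP24} is also necessary (Proposition~\ref{prop:weighted}).

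\subsection{Main Differences between MFHGs and Other Utilities}

Apart from monotonicity, Theorem~\ref{thm:main} has three hypotheses. None can be dropped, because each is the only one violated by a known class of games with non-empty cores.
\begin{itemize}
\item Enough strangers make a coalition worse than a pair of friends. This fails for appreciation of friends, represented by $u(f,e)=f-\frac{e}{e+1}$.
\item Enough friends compensate for a given number of strangers. This fails for aversion to enemies, represented by $u(f,e)=\frac{f}{f+1}-e$.
\item Larger cliques are eventually strictly better. This fails for MFHGs.
\end{itemize}
In particular, the difference between MFHGs and fractional hedonic games does not depend on the amount added to the divisor. Any $\theta>0$ destroys the guarantee.

\section{Preliminaries}\label{sec:prelim}

A \emph{utility} is a function $u:\{0,1,2,\dots\}^2\to\mathbb{R}$. Given an unweighted undirected graph $G=(V,E)$, the game $\ga_u(G)$ has the nodes of $G$ as agents. An agent in a coalition $C\subseteq V$ gets $u(f,e)$, where $f$ is the number of her friends in $C$ and $e=|C|-1-f$. When we count the friends or the strangers of an agent, we mean those in her coalition. We write
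\[
c(f)=u(f,0)
\]
for the utility of a member of a clique with $f+1$ nodes.

An \emph{outcome} is a partition of $V$ into coalitions. A non-empty set $B$ \emph{blocks} an outcome if all its members strictly prefer $B$ to their coalitions. An outcome is \emph{core stable} if no set blocks it.

As in \cite{MMV18}, we also think of each agent as selecting a candidate coalition, empty candidates being available. In a \emph{deviation}, a non-empty set of \emph{movers} select different candidates, while the other agents \emph{stay}. The \emph{origin} of a new coalition $C$ is the old, possibly empty, coalition that occupied the same candidate. Thus the stayers in $C$ belong to its origin and the movers in $C$ do not. A deviation is \emph{improving} if all movers strictly gain, and an outcome is \emph{strong Nash stable} if it has no improving deviation. Strong Nash stable outcomes are core stable.

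A utility $u$ is \emph{regular} if it satisfies the following conditions.
\begin{itemize}
\item[(M)] \emph{Monotonicity.} $u(f+1,e)\geq u(f,e)\geq u(f,e+1)$ for all $f,e$. The second inequality is strict when $f\geq1$, and $c(1)>c(0)$.
\item[(D)] \emph{Dilution.} For every $f$ there is $e$ such that $u(f,e)<c(1)$.
\item[(C)] \emph{Compensation.} For every $e$, and every $(f',e')$ that is not a maximizer of $u$, there is $f$ such that $u(f,e)>u(f',e')$.
\end{itemize}
We say that $u$ is \emph{flat} if $c(f)=c(1)$ for all $f\geq1$, \emph{insatiable} if $c(f+1)>c(f)$ for all sufficiently large $f$, and \emph{positive} if $u(1,e)>c(0)$ for all $e$. We often use that, by (M), an agent with at most $f$ friends gets at most $c(f)$.

A \emph{divisor} is a strictly increasing unbounded function $g:\{0,1,2,\dots\}\to\mathbb{R}$ with $g(0)=0$. It defines the utility $u_g(f,e)=f/g(f+e)$, with $u_g(0,0)=0$. We call $g$ \emph{linear} if $g(m)=m\,g(1)$ for all $m$, and \emph{concave} if the increments $g(m+1)-g(m)$, $m\geq0$, are non-increasing. Linear divisors give MFHGs. Fractional hedonic games have the concave divisor with $g(m)=m+1$ for $m\geq1$.

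\begin{lemma}\label{lem:divisor}
For every divisor $g$, the utility $u_g$ is positive. If $c(m)=m/g(m)$ is non-decreasing for $m\geq1$, then $u_g$ is regular.
\end{lemma}
\begin{proof}
Positivity, (D) and monotonicity in $e$ are immediate. For $m=f+e\geq1$ we have $u_g(f,e)=c(m)\cdot f/m$. For fixed $e$, both factors are non-decreasing in $f$, which gives (M). Their product tends to $\sup c=\sup u_g$, which gives (C).
\end{proof}

A \emph{list game} $\Gamma$ consists of a finite set $X$ of \emph{players} and a family $\TT$ of non-empty subsets of $X$ that includes all singletons. Each player $x$ gives distinct ranks $r_x(T)=1,2,\dots$ to the sets $T\in\TT$ containing her. Smaller ranks are better, and $\{x\}$ is ranked last. The game has \emph{width} at most $\ell$ if all sets have at most $\ell$ players and all ranks are at most $\ell$.

Let $\mu\subseteq\TT$ be a partition of $X$, and let $\mu(x)$ be the set containing $x$. A set $T\in\TT$ \emph{blocks} $\mu$ if $r_x(T)<r_x(\mu(x))$ for all $x\in T$, and $\mu$ is \emph{stable} if no set blocks it. Any hedonic game with strict preferences becomes a list game once we delete the coalitions that some member finds worse than being alone. Its core is then the set of stable partitions.

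\section{Strong Nash stable outcomes}\label{sec:sn}

In this section we determine which regular positive utilities guarantee strong Nash stability. We use one result from Section~\ref{sec:core}, which does not depend on the present section.

We begin with the positive direction. It is an ordinal version of the existence theorem of \cite{MMV18}, and the idea of using triangles and stars of balanced sizes comes from there. We give a direct proof.

\begin{lemma}\label{lem:flat}
If $u$ is regular, positive and flat, then for every graph $G$ a strong Nash stable outcome of $\ga_u(G)$ exists and can be computed in polynomial time.
\end{lemma}
\begin{proof}
Isolated nodes are left alone and can be ignored. Call a node \emph{happy} if it is adjacent to all other members of its coalition. Call an outcome \emph{valid} if every coalition has at least two nodes, one of which is happy. The components of a minimal edge cover form a valid outcome. Starting from it, we repeatedly apply the first applicable operation among the following.
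\begin{enumerate}
\item Two adjacent nodes form a new coalition, provided that the outcome remains valid and the number of coalitions increases.
\item An unhappy node adjacent to both members of a coalition of size two joins it.
\item An unhappy node in a coalition of size $s$ joins a coalition $C$ with $|C|+1<s$ in which she has a happy friend.
\end{enumerate}
Each operation preserves validity. It also lexicographically increases the triple formed by the number of coalitions, the number of coalitions that are triangles, and $-\sum_C|C|^2$. So the process stops after polynomially many steps.

At the end, since the first operation does not apply, every coalition induces a star or a triangle, no two unhappy nodes are adjacent, and no unhappy node has a friend in a triangle. Since the second does not apply, an unhappy node has at most one friend in each coalition.

Consider an improving deviation. Happy nodes get $c(1)=\max u$, so they stay. A mover is therefore unhappy, and all her friends stay. If her old coalition has size $s$, by positivity she must enter a coalition $C$ in which she has a friend, and its new size must be less than $s$. The third operation does not apply, so $s\leq|C|+1$. Hence no coalition grows, and so all sizes remain the same. Now take a mover for which $s$ is minimum. She enters a coalition of size less than $s$, which some other mover must have left. This contradicts minimality.
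\end{proof}

\begin{theorem}\label{thm:sn}
Let $u$ be regular and positive. Then $\ga_u(G)$ has a strong Nash stable outcome for every unweighted graph $G$ if and only if $u$ is flat.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:flat}, it remains to consider a utility that is not flat. Then $c(b-1)<c(b)$ for some $b\geq2$. If every such $b$ also satisfies $c(b)<c(b+1)$, then $u$ is insatiable, and Corollary~\ref{cor:hard} gives a graph with an empty core.

Otherwise, there is $b\geq2$ with $c(b-1)<c(b)=c(b+1)$. Let $G$ be a clique on $b+1$ nodes with one leaf attached to each node. By positivity, in a strong Nash stable outcome every leaf is with her neighbor. A clique node in a coalition containing $j$ clique nodes thus gets $u(j,j-1)$. For $j=1$ this is $c(1)<c(b)$. For $j\geq2$ it is less than $c(j)\leq c(b+1)=c(b)$. Hence the clique blocks the outcome.
\end{proof}

\begin{corollary}\label{cor:size}
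Let $g$ be a divisor. Then $\ga_{u_g}(G)$ has a strong Nash stable outcome for every unweighted graph $G$ if and only if $g$ is linear.
\end{corollary}
\begin{proof}
If $m/g(m)$ is non-decreasing, apply Lemma~\ref{lem:divisor} and Theorem~\ref{thm:sn}. Otherwise, $a/g(a)>b/g(b)$ for some $1\leq a<b$. In the star with $b$ leaves, positivity forces the grand coalition. It is blocked by the center together with $a$ leaves, since $1/g(a)>1/g(b)$.
\end{proof}

\section{Core stable outcomes}\label{sec:core}

We now prove the main theorem. Positivity is not required here.

\begin{theorem}\label{thm:main}
Fix a regular insatiable utility $u$ and an integer $\ell\geq1$. From any list game $\Gamma$ of width at most $\ell$ one can construct in polynomial time an unweighted undirected graph $G$, whose maximum degree is bounded in terms of $u$ and $\ell$ only, such that the following are equivalent:
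\begin{itemize}
\item[(i)] $\Gamma$ has a stable partition;
\item[(ii)] $\ga_u(G)$ has a strong Nash stable outcome;
\item[(iii)] $\ga_u(G)$ has a core stable outcome.
\end{itemize}
\end{theorem}

Each player $x$ will be represented by a \emph{team} of nodes, her \emph{delegates}. Each $T\in\TT$ will be represented by a \emph{club} $K_T$ of exactly $N$ nodes. It consists of the teams of the players of $T$ and of \emph{private} nodes, which lie in no other club. A few private nodes, the \emph{spoilers}, are strangers to some delegates and encode the ranks. The other private nodes are \emph{hubs}, and are adjacent to all of $K_T$.

We must make a club unattractive when one of its teams is missing, and keep overlapping clubs from profitably merging. How to do so depends on the rate at which $u$ trades friends for strangers, about which we know nothing. We therefore give two constructions, one of which always applies. Let
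\[
J=4\ell+3.
\]
We say that \emph{friends prevail} if $u(f+3,J)>c(f)$ for all sufficiently large $f$. Otherwise we say that \emph{strangers prevail}. When strangers prevail, a good outside option suffices to make the hubs reject incomplete or merged clubs. When friends prevail, the hubs may welcome a merger. We then make their utility depend on additional agents who tolerate only a limited number of strangers.

Fix $k\geq2$ with $c(k-2)<c(k-1)<c(k)$, and let $t=2\ell J^2$ and $q=\ell t+k+1$. In both constructions a club has at most $t$ nodes that are not hubs. The number $N$ is chosen last, sufficiently large in terms of $u$ and $\ell$. A coalition is \emph{large} if it has at least $N/2$ nodes. By (D) and (C), and because an insatiable utility has no maximizer, we may assume:
\begin{itemize}
\item[(P1)] a node with at most $q$ friends in a large coalition gets less than $c(1)$;
\item[(P2)] $u(N-1-t,\,t)>c(q)$.
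\end{itemize}

To \emph{attach a clique} of size $m$ to a node $v$ means to add $m$ new nodes, adjacent to each other, to $v$, and to nothing else. An attached clique of size $k$ is an \emph{anchor}, and $v$ is its \emph{owner}.

\begin{lemma}\label{lem:anchor}
In a core stable outcome, suppose that the owner $v$ of an anchor $A$ is in a large coalition $C$. Then $C\cap A=\emptyset$ and $v$ gets at least $c(k)$.
\end{lemma}
\begin{proof}
Suppose that $C$ meets $A$. The nodes of $A\cap C$ get less than $c(1)\leq c(k-1)$ by (P1), and those of $A\setminus C$ have at most $k-2$ friends. So $A$ blocks, a contradiction. Hence all nodes of $A$ get at most $c(k-1)$, and $A\cup\{v\}$ blocks unless $v$ gets at least $c(k)$.
\end{proof}

\subsection{When Strangers Prevail}

In this case there are arbitrarily large $N$ with $u(N,J)\leq c(N-3)$. We take one that is so large that $c$ is strictly increasing from $N-4$ on. By (M),
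\begin{itemize}
\item[(P3)] a node with at most $N$ friends and more than $J$ strangers gets less than $c(N-3)$.
\end{itemize}

Each team has three delegates. For every $x\in T$, the club $K_T$ contains $J\,r_x(T)$ spoilers of $x$. All pairs of nodes of $K_T$ are adjacent, with two exceptions: spoilers are not adjacent to each other, and spoilers of $x$ are not adjacent to delegates of $x$. Every delegate and every spoiler has an anchor. To every hub $h$ we attach a clique $P_h$ of size $N-2$, her \emph{home}.

A hub gets $c(N-2)$ with her home and $c(N-1)$ in her club. A delegate of $x$ has $N-1-Jr_x(T)$ friends and $Jr_x(T)$ strangers in $K_T$. A delegate or spoiler has at most $q-1$ neighbors that are not hubs, and by (P2) she gets more than $c(q)$ in any of her clubs.

\begin{lemma}\label{lem:S1}
If $\ga_u(G)$ has a core stable outcome, then $\Gamma$ has a stable partition.
\end{lemma}
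\begin{proof}
Fix a core stable outcome and a hub $h$. A node of $P_h$ gets less than $c(N-2)$ unless her coalition is exactly $P_h\cup\{h\}$. Since this set does not block, $h$ gets at least $c(N-2)$. Since $P_h$ does not block, one of its nodes gets at least $c(N-3)$. Her coalition $D_h$ misses at most one node of $P_h\cup\{h\}$, and by (P3) it contains at most $J$ other nodes.

Say that $h$ is \emph{at home} if her coalition meets $P_h$. That coalition must then be $D_h$. A friend of $h$ in $D_h\setminus P_h$ would have at most $J$ friends, and so would get less than $c(1)$ by (P1). We have just seen that this is impossible for a hub, and Lemma~\ref{lem:anchor} excludes it for a delegate or spoiler. So a hub at home has no friends in her coalition outside $P_h$, and gets exactly $c(N-2)$.

Call $T$ \emph{active} if some hub of $T$ is not at home. This hub has at least $N-2$ friends, all in $K_T$. Her coalition $C_T$ therefore misses at most one node of $K_T$, which determines it uniquely. By (P3) it has at most $J$ other nodes. If two distinct active sets shared a player, their coalitions would share a delegate and coincide. This is impossible, since each contains more than $J$ hubs of its own club. Thus the active sets are disjoint, and we complete them with singletons to a partition $\mu$.

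Suppose that $T$ blocks $\mu$. We show that $K_T$ blocks the outcome. The set $T$ is not active, so its hubs are at home and gain. A delegate or spoiler with no hub among the friends in her coalition gets at most $c(q)$, and gains too. This includes all spoilers of $T$.

Any remaining node is a delegate of some $x\in T$ who is in $C_{T'}$ for an active set $T'=\mu(x)$. She has at most $N-1-Jr_x(T')+J$ friends and at least $Jr_x(T')-1$ strangers. As $r_x(T)\leq r_x(T')-1$, in $K_T$ she has at least as many friends and strictly fewer strangers. So $K_T$ blocks, a contradiction.
\end{proof}

\begin{lemma}\label{lem:S2}
If $\Gamma$ has a stable partition, then $\ga_u(G)$ has a strong Nash stable outcome.
\end{lemma}
\begin{proof}
Let $\mu$ be stable. Form the coalition $K_T$ for every $T\in\mu$. For $T\notin\mu$, put each hub with her home and each spoiler with her anchor. Each remaining home or anchor is a coalition by itself. Everybody gets at least $c(1)$.

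Consider an improving deviation, and suppose that a hub $h$ of $T$ moves to a new coalition $C$. She has at least $N-1$ friends in $C$, and at least $N$ if $T\in\mu$. We claim that $C\cap P_h=\emptyset$.

First suppose that a node of $P_h$ moves to $C$. Then $T\in\mu$, as otherwise this node already has her best possible utility. To gain she needs $P_h\cup\{h\}\subseteq C$, and by (P3) there are at most $J$ further nodes in $C$. One of them is a friend $w\in K_T$ of $h$. Since $h$ moved, the origin of $C$ is not $K_T$, so $w$ is a mover. But $w$ has at most $J$ friends in $C$, and does not gain by (P1).

Next suppose that a node of $P_h$ stays in $C$. Then $T\in\mu$ and the origin of $C$ is $P_h$. Any other hub $h'\in C$, say of $T'$, is a mover. By the previous paragraph applied to $h'$, no node of her home is in $C$. Since she gains, $T'\notin\mu$, and $|C\setminus K_{T'}|\leq J$ by (P3). This would leave $h$ with at most $t+J<N$ friends. So $h$ is the only hub in $C$. She again has a friend $w\in K_T$, who is a mover with at most $q$ friends, contrary to (P1). The claim follows.

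All friends of $h$ in $C$ thus lie in $K_T$. Consequently $T\notin\mu$, $K_T\subseteq C$ and $|C\setminus K_T|\leq J$. In particular, hubs of sets in $\mu$ never move. Hence the origin of $C$ is not the club of a set in $\mu$, and all delegates in $K_T$ are movers. A delegate of $x\in T$ has at most $N-1-Jr_x(T)+J$ friends and at least $Jr_x(T)$ strangers in $C$. She cannot gain if $r_x(T)>r_x(\mu(x))$. As $T\neq\mu(x)$ and ranks are distinct, $T$ blocks $\mu$, a contradiction.

So no hub moves. A node of $P_h$ could gain only if $h$ is in her club, by joining $h$ and having at most $J$ strangers. The other hubs of the club prevent this. Thus no home node moves, and every hub remains in a large coalition.

A moving delegate or spoiler now has at most one hub among her friends, and hence at most $q$ friends. So no member of a club $K_T$ with $T\in\mu$ moves. A spoiler of a set outside $\mu$ can gain only with a friend outside her anchor. Such a friend is a hub or a delegate and is in a large coalition, so (P1) excludes the move. Finally, an anchor node who is with her owner already has her best possible utility. Any other anchor node can gain only by joining her owner, who is in a large coalition, and (P1) excludes this as well. Hence nobody moves.
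\end{proof}

\subsection{When Friends Prevail}

In this case we may assume:
\begin{itemize}
\item[(P4)] having $f\geq N/2$ friends and at most $J$ strangers is strictly better than having at most $f-3$ friends.
\end{itemize}
For $d\geq k$, let $m(d)$ be the largest integer $m\geq1$ with $u(d,m-1)\geq c(k)$. It is finite by (D), non-decreasing in $d$ by (M), and unbounded by (C). We take $N$ so large that $m(N-t)\geq t+k+J$, and set
\[
M=m(N),\qquad S=N+M.
\]

Each team has $2J$ delegates. For every $x\in T$, each delegate of $x$ has $4r_x(T)$ spoilers of her own in $K_T$. All pairs of nodes of $K_T$ are adjacent, except that a spoiler is not adjacent to her one delegate. For each $T$ we also add $(N+1)S$ \emph{followers} of $T$. Every follower has an anchor, and her other neighbors are exactly the nodes of $K_T$. There are no other anchors and no homes.

Suppose that a follower of $T$ gets at least $c(k)$ in a coalition $C$ that misses her anchor. She has $|C\cap K_T|\geq k$ friends and $|C\setminus K_T|-1$ strangers, so
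\begin{equation}\label{eq:cap}
|C\setminus K_T|\leq m(|C\cap K_T|)\leq M.
\end{equation}
Call a coalition $C$ \emph{$T$-bounded} if $|C\setminus K_T|\leq M$. Call a node \emph{rich} if she has at least $S-J$ friends in her coalition. Followers and anchor nodes have degree at most $N+k<S-J$, so they are never rich.

\begin{lemma}\label{lem:rich}
Let $C$ be a $T$-bounded coalition containing a rich node. Then:
\begin{itemize}
\item[(a)] $C$ misses fewer than $J$ nodes of $K_T$;
\item[(b)] every rich node of $C$ has fewer than $J$ strangers and belongs to $K_T$;
\item[(c)] a delegate of $x\in T$ has at most $S-1-4r_x(T)$ friends in $C$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $S-J+1\leq|C|\leq|C\cap K_T|+M\leq S$. This gives (a) and the bound on strangers. Since $C$ contains more than $J$ hubs of $T$, a rich node is adjacent to one of them. She is not a follower, so she lies in $K_T$. For (c), the delegate has $N-1-4r_x(T)$ neighbors in $K_T$, and $C$ has at most $M$ nodes outside $K_T$.
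\end{proof}

\begin{lemma}\label{lem:F1}
If $\ga_u(G)$ has a core stable outcome, then $\Gamma$ has a stable partition.
\end{lemma}
\begin{proof}
Fix a core stable outcome. By Lemma~\ref{lem:anchor} and \eqref{eq:cap}, a large coalition containing a follower of $T$ is $T$-bounded. So no coalition contains more than $S$ followers of $T$. At most $N$ coalitions meet $K_T$, and therefore at least $S$ followers of $T$ are in coalitions that miss $K_T$. We call them \emph{idle}. They get at most $c(k)$.

Choose $N_0$, independently of $N$, such that $u(d,t)>c(k)$ and $c(d+1)>c(d)$ for all $d\geq N_0$. Let $C$ be a coalition without followers of $T$, and let $W$ be the set of hubs of $T$ in $C$. They have at most $|W|-1+t$ friends each. If $|W|\geq N_0$, then $W$ together with $t+1$ idle followers of $T$ would block. Hence $|W|<N_0$.

A node lies in at most $\ell$ clubs. In a coalition without followers she thus has at most $\ell(N_0+t)$ friends from her clubs, which is less than $S-J$ for large $N$. So every coalition $C$ with a rich node contains a follower, and is $T$-bounded for some $T$. Choose one such set and denote it by $T(C)$.

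By Lemma~\ref{lem:rich}(a), $C$ contains more than half of the team of each player of $T(C)$. The sets chosen for different coalitions are therefore disjoint, and we complete them with singletons to a partition $\mu$. Every delegate of a player $x$ has at most
\begin{equation}\label{eq:del}
S-1-4r_x(\mu(x))
\end{equation}
friends. For a rich delegate this follows from Lemma~\ref{lem:rich}(b) and (c), and for any other from $J>4\ell$.

Suppose that $T$ blocks $\mu$. Let $B$ consist of $K_T$ and $M-1$ idle followers of $T$, so that $|B|=S-1$. These followers gain, because $u(N,M-2)>u(N,M-1)\geq c(k)$.

All nodes of $K_T$ have at most $J$ strangers in $B$. Since $T\notin\mu$, Lemma~\ref{lem:rich}(b) shows that its private nodes are not rich. They have at most $S-J-1$ friends in the outcome and at least $S-3$ in $B$. A delegate of $x\in T$ has $S-2-4r_x(T)$ friends in $B$, which exceeds \eqref{eq:del} by at least three. By (P4) all these nodes gain. So $B$ blocks, a contradiction.
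\end{proof}

\begin{lemma}\label{lem:F2}
If $\Gamma$ has a stable partition, then $\ga_u(G)$ has a strong Nash stable outcome.
\end{lemma}
\begin{proof}
Let $\mu$ be stable. For $T\in\mu$, let $C_T$ consist of $K_T$ and $M$ followers of $T$. For $T\notin\mu$, let $C_T$ consist of the $N_T\geq N-t$ private nodes of $T$ and $m(N_T)$ followers of $T$. Put every other follower with her anchor, and let each remaining anchor be a coalition by itself. Followers get at least $c(k)$, and anchor nodes at least $c(1)$.

Consider an improving deviation. By (P4), the number of friends of a moving club node decreases by at most two. Call a moving follower a \emph{newcomer} if her new coalition misses her anchor. A new coalition with a newcomer of $T$ satisfies \eqref{eq:cap}. By (P1), no anchor node moves to a large coalition. So a follower who moves to a large coalition is a newcomer, unless its origin is her own anchor.

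\medskip\noindent
\emph{Step 1: if a private node of $T$ moves to $C$, then $C$ contains a newcomer of $T$.}
The node had at least $N-t+m(N-t)-2$ friends, so she has at least $N+1$ in $C$. Thus $C$ is large and contains two followers of $T$. Its origin is not $C_T$. So a follower of $T$ in $C$ is a newcomer unless the origin contains her anchor, and this can happen for only one of them.

In particular $|C|\leq S$. The hubs of a set $T\in\mu$ already get $c(S-1)$, so they do not move.

\medskip\noindent
\emph{Step 2: no delegate moves.}
Suppose that a delegate $v$ moves to $C$. Every moving delegate ends with at least $S-3-4\ell=S-J$ friends, and so is rich.

We first show that $C$ is $T$-bounded for some $T$. This is clear if it contains a newcomer. Otherwise, by Step~1, its movers are delegates, apart from at most one follower whose anchor is the origin. A delegate has at most $\ell t$ neighbors among delegates. Each moving delegate in $C$ must therefore be adjacent to at least two staying nodes that are private nodes or followers. Hence the origin is some $C_T$, and all movers in $C$ are delegates in $K_T$. Then $C\subseteq C_T\cup K_T$, so $C$ is $T$-bounded.

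Now apply Lemma~\ref{lem:rich}. The origin of $C$ is not a coalition $C_{T'}$ with $T'\in\mu$. Indeed, $C$ would then contain all hubs of $T'$, and the mover $v\notin K_{T'}$ would have more than $J$ strangers. It follows that all delegates in $C$ are movers. It also follows that $T\notin\mu$, since $C$ contains hubs of $T$, and these stay when $T\in\mu$.

By (a), each $x\in T$ has a delegate in $C$. By (c),
\[
S-1-4r_x(T)\ \geq\ S-1-4r_x(\mu(x))-2.
\]
So $r_x(T)\leq r_x(\mu(x))$, and the inequality is strict because $T\neq\mu(x)$. Thus $T$ blocks $\mu$, a contradiction.

\medskip\noindent
\emph{Step 3: no private node moves.}
Let $T\in\mu$. A moving spoiler of $T$ would be separated from the hubs of $T$. By Step~1 she would have at most $t+M$ friends, against $S-2$ before. So all of $K_T$ stays. The followers in $C_T$ stay too, since elsewhere they have at most $k$ friends. No follower moves to this coalition, where she would have at most $N$ friends and at least $M$ strangers.

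Consequently, no moving follower ends in a coalition containing a delegate. If a private node of some $T\notin\mu$ moves to $C$, then Step~1 shows that $C$ contains no delegate. By \eqref{eq:cap}, $|C|\leq N_T+m(N_T)=|C_T|$. The node had no strangers in $C_T$, so she does not gain.

\medskip\noindent
\emph{Step 4: nobody else moves.}
A moving follower of $T$ needs a friend in $K_T$, and by Step~3 she does not join a delegate. So $T\notin\mu$ and she enters $C_T$. In particular, no follower leaves $C_T$. The mover then has $N_T$ friends and at least $m(N_T)$ strangers, and gets less than $c(k)$. Hence no follower moves. Anchor nodes are excluded exactly as at the end of the proof of Lemma~\ref{lem:S2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (iii). If strangers prevail, the other two implications are Lemmas~\ref{lem:S1} and~\ref{lem:S2}. If friends prevail, they are Lemmas~\ref{lem:F1} and~\ref{lem:F2}. The choice of the construction and all its parameters depend only on $u$ and $\ell$. The graph has a bounded number of nodes for each set of $\TT$, and each node lies in at most $\ell$ clubs. The bounds on the degree and on the running time follow.
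\end{proof}

\subsection{Existence and Complexity}

A \emph{kernel} of a digraph is an independent set $I$ such that every vertex outside $I$ has an out-neighbor in $I$. Fraenkel \cite{F81} proved that deciding the existence of a kernel is NP-complete, even when every vertex is incident to at most three arcs.

\begin{corollary}\label{cor:hard}
Let $u$ be regular and insatiable. Then there is an unweighted graph $G$ such that the core of $\ga_u(G)$ is empty. Moreover, there is $\Delta$ such that, on graphs of maximum degree at most $\Delta$, deciding the existence of a core stable outcome is NP-complete and deciding the existence of a strong Nash stable outcome is NP-hard.
\end{corollary}
\begin{proof}
Take a loopless digraph of degree at most three, without isolated vertices. We define a list game of width at most $4$ whose players are its vertices and arcs. For each vertex $v$, let $T_v$ consist of $v$ and the arcs incident to it. The family $\TT$ consists of these sets and the singletons, and an arc from $v$ to $w$ prefers $T_w$ to $T_v$.

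Partitions correspond to independent sets $I$, by choosing $T_v$ for $v\in I$. For $v\notin I$, the set $T_v$ blocks exactly when $v$ has no out-neighbor in $I$. So stable partitions correspond to kernels. Theorem~\ref{thm:main} now gives both hardness claims, and the directed triangle gives an empty core.

For membership in NP, consider an outcome that no singleton or pair blocks. Everybody gets at least $c(0)$, and every edge has an endpoint getting at least $c(1)$. A blocking set must then contain an edge, so one of its members gets more than $c(1)$ in it with at most $\Delta$ friends. By (D), the size of the set is bounded by a constant, and all such sets can be enumerated. By (M), the required comparisons of utilities are determined by finitely many thresholds on the number of strangers.
\end{proof}

\begin{corollary}\label{cor:concave}
Let $g$ be a concave divisor, and consider the games $\ga_{u_g}(G)$ on unweighted graphs. If $g$ is linear, a strong Nash stable, and hence core stable, outcome always exists and can be computed in polynomial time. Otherwise the core can be empty, and both existence problems are NP-hard on graphs of bounded degree.
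\end{corollary}
\begin{proof}
The ratio $g(m)/m$ is the average of the first $m$ increments of $g$. It is non-increasing, and it is strictly decreasing from the first time an increment drops. By Lemma~\ref{lem:divisor}, $u_g$ is regular and positive. It is flat if $g$ is linear, and insatiable otherwise. Apply Lemma~\ref{lem:flat} and Corollary~\ref{cor:hard}.
\end{proof}

\subsection{Weighted Graphs}

When symmetric weights $w_{i,j}$ of arbitrary sign are allowed, the question is much easier and needs no monotonicity assumption. Let $g$ be any positive function on the positive integers. Agent $i$ gets $0$ when alone, and $\sum_{j\in C\setminus\{i\}}w_{i,j}/g(|C|-1)$ in a larger coalition $C$. The proof below uses an odd ring of overlapping coalitions, as do the examples in \cite{ABS10,PE15}.

\begin{proposition}\label{prop:weighted}
The core is non-empty for all symmetric real weights if and only if $g(m)\geq m\,g(1)$ for all $m\geq1$.
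\end{proposition}
\begin{proof}
Sufficiency is \cite[Corollary~4]{DP24}. For necessity, let $m\geq2$ be minimum with $m/g(m)>1/g(1)$. Take five cliques $Q_i$, $i\in\mathbb{Z}_5$, of $m+1$ nodes each, with $Q_i\cap Q_{i+1}=\{a_i\}$ and no other intersections. Their edges have weight $1$, except that one edge of each $Q_{i+1}$, joining $a_i$ to a node in no other clique, has weight $1+\epsilon$. All other pairs have weight $-(2m+2)$.

For small $\epsilon>0$, every member of a proper subset of a clique $Q_i$ gets less than $m/g(m)$. In a core stable outcome nobody has negative utility, so each coalition is contained in some $Q_i$. Consecutive cliques cannot both be coalitions, so there is $i$ such that neither $Q_i$ nor $Q_{i+1}$ is one. Node $a_{i-1}$ then gets at most $m/g(m)$, and would get $(m+\epsilon)/g(m)$ in $Q_i$. All other nodes of $Q_i$ get less than $m/g(m)$. Hence $Q_i$ blocks.
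\end{proof}

\section{Conclusions}

Among regular positive utilities, strong Nash stability is guaranteed on every graph exactly when a pair of friends is already a best possible coalition. This is the feature of MFHGs responsible for the theorem of \cite{MMV18}. If a regular utility instead eventually prefers each clique to the smaller ones, then symmetry, unit weights and identical preferences do not prevent the simulation of arbitrary strict preferences.

Some cases remain open. For regular positive utilities that are neither flat nor insatiable, we have shown that strong Nash stable outcomes may fail to exist. We have not settled the complexity of that problem, nor the existence of core stable outcomes. Bounded normalizations, which can violate (D), are not classified either. It would also be interesting to know for which utilities NP-hardness on undirected graphs becomes $\Sigma_2^p$-hardness once the degree is unbounded, as it does for fractional hedonic games. Finally, our graphs contain large cliques, and one may ask which sparse graph classes restore stability for a given utility.

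\end{document}
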